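# Convex potentials for multivalued pseudo-monotone operators in separable reflexive spaces: extension, Yosida approximation and penalization

Claude

*Autonomous unpublished manuscript*

**Abstract** On a weakly compact subset of a separable reflexive Banach space, the multi-valued pseudo-monotone maps satisfying Kenmochi's one-sided bound are shown to be exactly the maps $u\mapsto\partial\Phi(u,\cdot)(u)$, where the continuous convex functions $\Phi(u,\cdot)$ converge pointwise and in Mosco's sense whenever $u$ converges weakly. The maps need not be bounded. Neither the separability of the space nor the boundedness of the set can be dropped. For this class of maps we deduce an extension theorem and, on bounded sets, a Yosida approximation and a reduction of the penalized-regularized variational inequality to a fixed point equation for a single-valued completely continuous map.

**Keywords** Variational inequalities · Pseudo-monotone · Mosco convergence · Subdifferential · Regularization · Penalization

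## 1 Introduction

Let $X$ be a real separable reflexive Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Let $\Omega\subset X$ be nonempty, closed and convex, let $F:\Omega\rightrightarrows X^*$, and let $\varphi:X\to\mathbb R$ be convex and continuous. We consider the variational inequality: Find $x\in\Omega$ and $w\in F(x)$ such that

$$\langle w,z-x\rangle\ge\varphi(x)-\varphi(z),\quad\forall z\in\Omega.\tag{1}$$

Working in a Hilbert space with perturbed data $(F_n,\varphi_n,\Omega_n)$, Djafari Rouhani, Khan and Raciti [11] approximated (1) by an unconstrained problem: Find $x$ and $w\in F_n(x)$ such that

$$\langle w+\epsilon_nJx+\beta_n^{-1}\Lambda_n(x),z-x\rangle\ge\varphi_n(x)-\varphi_n(z),\quad\forall z\in X.\tag{2}$$

Here $J$ is the duality map and $\Lambda_n$ is the gradient of $\frac12\operatorname{dist}(\cdot,\Omega_n)^2$. Their operators are pseudo-monotone in the sense of Browder and Hess [8], and satisfy a one-sided bound of Kenmochi [17] which is weaker than boundedness. We write $\mathcal P(D)$ for the class of such operators on a set $D$ (see Definition 2.1).

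The convergence proof in Ref. [11] rests on two hypotheses that look unrelated: the pseudo-monotonicity of $F$, and the convergence of $\Omega_n$ in the sense of Mosco [20]. We show that the first is also a statement about Mosco convergence. Our main result says that, for a weakly compact set $K$, a map $F$ belongs to $\mathcal P(K)$ if and only if

$$F(u)=\partial\Phi(u,\cdot)(u),\quad u\in K,\tag{3}$$

where the functions $\Phi(u,\cdot)$ are convex and continuous, and $\Phi(u_n,\cdot)$ converges to $\Phi(u,\cdot)$ pointwise and in Mosco's sense whenever $u_n\rightharpoonup u$. No monotonicity or symmetry of $F$ is assumed. The difficulty lies in the dependence on $u$. The obvious choice $\Phi(u,v)=\sup_{w\in F(u)}\langle w,v-u\rangle$ satisfies (3), but it lacks the required continuity even for the identity of $\ell^2$.

Formula (3) makes three tools of convex analysis available for pseudo-monotone operators.

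- Every $F\in\mathcal P(\Omega)$ extends to a member of $\mathcal P(X)$ which is single-valued and continuous outside $\Omega$. Here $\Omega$ may be unbounded. Thus the requirement of exterior penalty methods that $F$ be defined everywhere is no restriction within this class.
- On a weakly compact set, $F$ has a Yosida approximation by single-valued, continuous, bounded pseudo-monotone maps, which have the same zeros as $F$ in that set.
- Inside any ball, (2) is equivalent to an equation $x=C_n(x)$ with $C_n$ single-valued and completely continuous. The passage from (2) to (1) becomes a limit of convex minimization problems, and it does not require $F$ to be bounded.

Operators $A(u,u)$ that are monotone in one argument and of lower order in the other go back to Browder [6] and to Leray and Lions [19]. For the corresponding functionals see Ref. [7]. Brezis [5] replaced such structural hypotheses by pseudo-monotonicity. Multi-valued semi-monotone operators were used by Kano, Kenmochi and Murase [14], and weakly Mosco-continuous constraint maps appear in Ref. [15]. In these works the two-variable structure is an assumption. The structure of Ref. [14] does not capture all of $\mathcal P$, even on the real line (Example 3.4). Kasyanov [16] has recently compared several other subclasses of the pseudo-monotone operators. For regularization of monotone and of pseudo-monotone variational inequalities see Refs. [1,4].

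The closest representation theorems known to us concern monotone operators. Rockafellar [21] recovered a convex function from a cyclically monotone graph as a supremum of affine functions, and our construction borrows this idea. Krauss [18] represented maximal monotone operators by subgradients of saddle functions on the diagonal. Fitzpatrick [12] represented them by convex functions on $X\times X^*$, and Visintin [22] extended that approach to a class of pseudo-monotone operators. These results do not provide convex functions depending continuously on a weakly convergent parameter.

Section 2 contains the definitions and three lemmas. In Sect. 3 we prove the representation theorem and its consequences, and we give examples showing that its hypotheses are needed.

## 2 Preliminaries

We equip $X$ with an equivalent norm for which $X$ and $X^*$ are locally uniformly convex (see Ref. [10]). A Hilbert norm has this property. Then $\|\cdot\|^2$ is strictly convex, and the gradient $J$ of $\frac12\|\cdot\|^2$ is norm continuous. Moreover, in $X$ and in $X^*$, weak convergence together with convergence of the norms implies strong convergence.

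We keep the numbering of the conditions in Ref. [11].

**Definition 2.1** Let $D\subset X$ be nonempty and weakly sequentially closed. A map $F:D\rightrightarrows X^*$ belongs to $\mathcal P(D)$ if it has the following properties.

$(C_1)$. Its values are nonempty, bounded, closed and convex.

$(C_2)$. Whenever

$$u_n\in D,\quad u_n\rightharpoonup x,\quad w_n\in F(u_n),\quad\limsup_{n\to\infty}\langle w_n,u_n-x\rangle\le0,\tag{4}$$

there is for every $y\in X$ some $w(y)\in F(x)$ with $\liminf_n\langle w_n,u_n-y\rangle\ge\langle w(y),x-y\rangle$.

$(C_4)$. For every $y\in X$ and every bounded $E\subset D$, the numbers $\langle w,u-y\rangle$ with $u\in E$, $w\in F(u)$ are bounded below.

For $D=X$ these properties imply the remaining condition $(C_3)$ of Browder and Hess, which is weak upper semicontinuity on finite dimensional subspaces [17]. Condition $(C_4)$ holds if $F$ is bounded, that is, bounded on bounded sets. It also holds for every monotone map with domain $X$.

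The first lemma is a version of the familiar link with generalized pseudo-monotonicity [8].

**Lemma 2.1** *Let $F$ satisfy $(C_4)$ on a set $D$.*

(a) *Let $(u_n)\subset D$ be bounded, $w_n\in F(u_n)$ and $v_n\to v$. If $\langle w_n,u_n-v_n\rangle$ is bounded above, then $(w_n)$ is bounded.*

(b) *If $D$ is weakly sequentially closed and $(C_1)$ holds, then $(C_2)$ is equivalent to the following condition.*

$(C_2')$. *Whenever (4) holds, $(w_n)$ is bounded, $\langle w_n,u_n-x\rangle\to0$, and every weak cluster point of $(w_n)$ lies in $F(x)$.*

*Proof* (a) The function $y\mapsto\sup_n\langle w_n,y-u_n\rangle$ is finite, convex and lower semicontinuous, hence continuous. So it is at most some constant $k$ on a ball of radius $2r>0$ about $v$. For large $n$ and $\|h\|\le r$ we get $\langle w_n,h\rangle\le k+\langle w_n,u_n-v_n\rangle$, which proves (a).

(b) Assume $(C_2)$ and (4). By (a), $(w_n)$ is bounded, and the choice $y=x$ gives $\langle w_n,u_n-x\rangle\to0$. Let $w$ be the weak limit of a subsequence. Applying $(C_2)$ to that subsequence gives
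$$\langle w,x-y\rangle\ge\inf_{w'\in F(x)}\langle w',x-y\rangle,\quad\forall y\in X,$$
so $w\in F(x)$ by separation. Conversely, assume $(C_2')$ and fix $y$. Choose a subsequence which realizes the lower limit in $(C_2)$ and along which $w_n$ converges weakly. Its limit serves as $w(y)$. □

For continuous convex functions $g_n,g:X\to\mathbb R$ we write $g_n\xrightarrow{M}g$ if

$(M_1)$. $\liminf_n g_n(v_n)\ge g(v)$ whenever $v_n\rightharpoonup v$;

$(M_2)$. $\limsup_n g_n(v_n)\le g(v)$ whenever $v_n\to v$.

This is Mosco convergence together with pointwise convergence, since a pointwise convergent sequence of continuous convex functions on a Banach space is locally equi-Lipschitz. Constant sequences converge in this sense. The convergence passes to subsequences and to sums, and $t_ng_n\xrightarrow{M}tg$ if $0\le t_n\to t$. Furthermore, if $g_n\xrightarrow{M}g$, $t_n\to t>0$ and $v_n\rightharpoonup v$, then

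$$\limsup_{n\to\infty}\big[g_n(v_n)+t_n\|v_n\|^2\big]\le g(v)+t\|v\|^2\quad\Longrightarrow\quad v_n\to v,\tag{5}$$

because $(M_1)$ then gives $\limsup_n\|v_n\|\le\|v\|$.

**Definition 2.2** A function $\Phi:X\times X\to\mathbb R$ is a *Mosco potential* if each $\Phi(u,\cdot)$ is convex and continuous, and $\Phi(u_n,\cdot)\xrightarrow{M}\Phi(u,\cdot)$ whenever $u_n\rightharpoonup u$. We put
$$D\Phi(u)=\partial\Phi(u,\cdot)(u).$$

The next two lemmas are variants of standard facts on Mosco convergence (see Ref. [2]). We prove them in the form needed here.

**Lemma 2.2** *Let $g_n\xrightarrow{M}g$, $v_n\rightharpoonup v$ and $w_n\in\partial g_n(v_n)$.*

(a) *For every $y\in X$, $\limsup_n\langle w_n,y-v_n\rangle\le g(y)-g(v)$.*

(b) *If $\limsup_n\langle w_n,v_n-v\rangle\le0$, then $(w_n)$ is bounded, $\langle w_n,v_n-v\rangle\to0$, and every weak cluster point of $(w_n)$ lies in $\partial g(v)$.*

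*Proof* Part (a) follows from $\langle w_n,y-v_n\rangle\le g_n(y)-g_n(v_n)$.

For (b), suppose that $\|w_n\|\to\infty$ along a subsequence. Along it there are $h_n\to0$ with $\langle w_n,h_n\rangle\to\infty$. This is impossible, because
$$\langle w_n,h_n\rangle\le g_n(v+h_n)-g_n(v_n)+\langle w_n,v_n-v\rangle$$
and the right side has upper limit at most $0$. Next, (a) with $y=v$ gives $\langle w_n,v_n-v\rangle\to0$. Hence, by (a) again, every weak cluster point $w$ satisfies $\langle w,y-v\rangle\le g(y)-g(v)$ for all $y$. □

For a continuous convex function $g$ put $g^0=g$ and

$$g^\lambda(v)=\min_{p\in X}\Big[g(p)+\frac1{2\lambda}\|v-p\|^2\Big],\quad\lambda>0.$$

We use the following classical properties (see Ref. [3, Chap. 2]). The minimizer $p$ is unique, $g^\lambda$ is convex, continuous and Gâteaux differentiable, and

$$\nabla g^\lambda(v)=\lambda^{-1}J(v-p)\in\partial g(p).\tag{6}$$

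If $w^\circ$ is the element of least norm in $\partial g(v)$, then $\|\nabla g^\lambda(v)\|\le\|w^\circ\|$ and $\nabla g^\lambda(v)\rightharpoonup w^\circ$ as $\lambda\downarrow0$. With our choice of norm, this convergence is therefore strong.

**Lemma 2.3** *Let $g_n\xrightarrow{M}g$ and $0\le\lambda_n\to\lambda<\infty$. Then $g_n^{\lambda_n}\xrightarrow{M}g^\lambda$. If $\lambda>0$, then $\nabla g_n^{\lambda_n}(v_n)$ is bounded when $v_n\rightharpoonup v$, and it converges strongly to $\nabla g^\lambda(v)$ when $v_n\to v$.*

*Proof* If $\lambda=0$, then $(M_2)$ follows from $g_n^{\lambda_n}\le g_n$. If $\lambda>0$, it follows by using the minimizer for $g^\lambda(v)$ as a competitor.

By Lemma 2.2(b), any sequence $w_n\in\partial g_n(0)$ is bounded. Hence $g_n\ge-k(1+\|\cdot\|)$ with $k$ independent of $n$. Let $v_n\rightharpoonup v$, and let $p_n$ be the minimizer for $g_n^{\lambda_n}(v_n)$, with $p_n=v_n$ if $\lambda_n=0$. To prove $(M_1)$ we may pass to a subsequence realizing the lower limit and assume that $g_n^{\lambda_n}(v_n)$ is bounded above. For $\lambda>0$ this bound is automatic, as the competitor $0$ shows. Then
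$$\|v_n-p_n\|^2\le k'\lambda_n(1+\|v_n-p_n\|)$$
for some constant $k'$. So $(p_n)$ is bounded, and we may assume $p_n\rightharpoonup p$. If $\lambda=0$, then $p=v$ and $\liminf_n g_n^{\lambda_n}(v_n)\ge\liminf_n g_n(p_n)\ge g(v)$. If $\lambda>0$, then
$$\liminf_{n\to\infty}g_n^{\lambda_n}(v_n)\ge g(p)+\frac1{2\lambda}\|v-p\|^2\ge g^\lambda(v),$$
and the gradients are bounded by (6).

If $\lambda>0$ and $v_n\to v$, then $(M_2)$ forces equality in the last display. Thus $p$ is the minimizer for $g^\lambda(v)$ and $\|v_n-p_n\|\to\|v-p\|$. It follows that $v_n-p_n\to v-p$. This argument applies to every subsequence, so (6) gives the last assertion. □

## 3 Main results

We begin with the representation theorem.

**Theorem 3.1** *Let $K$ be a nonempty weakly compact subset of the separable reflexive space $X$, and let $F:K\rightrightarrows X^*$. Then $F\in\mathcal P(K)$ if and only if there is a Mosco potential $\Phi$ such that*
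$$F(u)=D\Phi(u),\quad\forall u\in K.$$
*The potential can be chosen with $\Phi(u,u)=0$ on $K$. If all elements of the values of $F$ have norm at most $L$, then it can also be chosen so that every $\Phi(u,\cdot)$ is $L$-Lipschitz.*

*Proof* Let $\Phi$ be a Mosco potential. We claim that

$$D\Phi\in\mathcal P(X).\tag{7}$$

Condition $(C_1)$ holds because $\Phi(u,\cdot)$ is convex and continuous. If $(C_4)$ failed, there would be $y\in X$, a weakly convergent sequence $(u_n)$, and $w_n\in D\Phi(u_n)$ with $\langle w_n,y-u_n\rangle\to\infty$. This contradicts Lemma 2.2(a) for $g_n=\Phi(u_n,\cdot)$. Lemma 2.2(b) gives $(C_2')$. This proves (7), and with it the sufficiency.

Now let $F\in\mathcal P(K)$. Applying $(C_2)$ with $y=x$ to subsequences, we obtain

$$\liminf_{n\to\infty}\langle w_n,u_n-x\rangle\ge0\quad\text{whenever } u_n\in K,\ w_n\in F(u_n),\ u_n\rightharpoonup x\in X.\tag{8}$$

Up to and including (13), we use only $(C_4)$, (8), the boundedness of $K$, and the fact that $F$ has nonempty values.

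*Step 1. Construction.* By $(C_4)$, the convex lower semicontinuous function
$$\gamma(v)=\sup\{\langle w,v-y\rangle: y\in K,\ w\in F(y)\}$$
is finite, and hence continuous. Choose sequences $(e_i)$ and $(e_i^*)$ that are dense in the unit balls of $X$ and $X^*$, and put
$$|u|_0=\sum_{i\ge1}2^{-i}|\langle e_i^*,u\rangle|,\qquad|w|_0=\sum_{i\ge1}2^{-i}|\langle w,e_i\rangle|.$$
For bounded sequences, convergence in these norms is weak convergence. By reflexivity, bounded sets are totally bounded in these norms. Let
$$\Gamma=\{(y,w,\langle w,y\rangle):y\in K,\ w\in F(y)\},\qquad\Gamma_m=\{(y,w,b)\in\Gamma:\|w\|\le m\}.$$
Let $\overline\Gamma$ be the set of all weak limits in $X\times X^*\times\mathbb R$ of sequences from $\Gamma$. By (8),

$$b\ge\langle w,x\rangle,\quad\forall(x,w,b)\in\overline\Gamma.\tag{9}$$

For each $m\in\mathbb N$ choose a finite $m^{-2}$-net $N_m\subset\Gamma_m$ of $\Gamma_m$ for the norm $|y|_0+|w|_0+|b|$. It is nonempty for large $m$. List the elements of $N_1,N_2,\dots$, one set after another, as $(y_j,w_j,b_j)$, $j\in\mathbb N$. Let $m_j$ be the index of the set from which the $j$-th triple is taken, so that $m_j\to\infty$. Define

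$$a_j(u,v)=\langle w_j,v\rangle-\max\{b_j,\langle w_j,u\rangle\}-m_j|u-y_j|_0-\frac1{m_j},\qquad\Phi(u,v)=\sup_ja_j(u,v).$$

The term $m_j|u-y_j|_0$ is the classical device of Baire and Hausdorff for approximating semicontinuous functions. Since $b_j=\langle w_j,y_j\rangle$, we have

$$a_j(u,v)+m_j|u-y_j|_0\le\langle w_j,v-y_j\rangle\le\gamma(v),\qquad a_j(u,u)<0.\tag{10}$$

Thus $\Phi$ is finite. Each $a_j(u,\cdot)$ is affine with slope $w_j$. Hence $\Phi(u,\cdot)$ is convex and continuous, and it is $L$-Lipschitz if $\|w_j\|\le L$ for all $j$. Each $a_j$ is weakly sequentially continuous on $X\times X$, so $\Phi(u_n,\cdot)$ satisfies $(M_1)$ with limit $\Phi(u,\cdot)$ whenever $u_n\rightharpoonup u$.

*Step 2. A lower bound.* We claim that

$$\Phi(x,v)\ge\langle w,v\rangle-b,\quad\forall(x,w,b)\in\overline\Gamma,\ \forall v\in X.\tag{11}$$

A sequence in $\Gamma$ converging weakly to $(x,w,b)$ is bounded, so it lies in $\Gamma_m$ for all large $m$. For each such $m$ there is therefore an index $j=j(m)$ with $m_j=m$ and
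$$|y_j-x|_0+|w_j-w|_0+|b_j-b|\le2m^{-2}.$$
The numbers $b_{j(m)}$ are bounded, so $(w_{j(m)})$ is bounded by Lemma 2.1(a) with $v_n=0$. Hence $w_{j(m)}\rightharpoonup w$. Also $m|x-y_{j(m)}|_0\to0$. Using (9), we find
$$a_{j(m)}(x,v)\to\langle w,v\rangle-\max\{b,\langle w,x\rangle\}=\langle w,v\rangle-b,$$
which proves (11).

*Step 3. Large indices.* Suppose that $u_n\rightharpoonup x$, $v_n\to v$, $j_n\to\infty$ and $a_{j_n}(u_n,v_n)\to\alpha\in\mathbb R$. We claim that, along a subsequence,

$$w_{j_n}\rightharpoonup w\quad\text{for some }(x,w,b)\in\overline\Gamma\text{ with }\alpha\le\langle w,v\rangle-b.\tag{12}$$

By (10), $\langle w_{j_n},v_n-y_{j_n}\rangle$ is bounded below. So $(w_{j_n})$ is bounded by Lemma 2.1(a), and then $(b_{j_n})$ is bounded as well. By (10) and the continuity of $\gamma$, the numbers $m_{j_n}|u_n-y_{j_n}|_0$ are bounded. Since $m_{j_n}\to\infty$ and $K$ is bounded, it follows that $y_{j_n}\rightharpoonup x$. Take a subsequence with $w_{j_n}\rightharpoonup w$ and $b_{j_n}\to b$. Passing to the limit in $a_{j_n}(u_n,v_n)\le\langle w_{j_n},v_n\rangle-b_{j_n}$ gives (12).

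*Step 4. $\Phi$ is a Mosco potential.* It remains to check $(M_2)$. Let $u_n\rightharpoonup x$ and $v_n\to v$. The upper limit $\alpha$ of $\Phi(u_n,v_n)$ lies between $\Phi(x,v)$ and $\gamma(v)$. After passing to a subsequence, there are indices $j_n$ with $a_{j_n}(u_n,v_n)\to\alpha$. If some index $j$ occurs infinitely often, then $\alpha=a_j(x,v)\le\Phi(x,v)$. Otherwise $j_n\to\infty$, and (12) and (11) again give $\alpha\le\Phi(x,v)$.

*Step 5. The subdifferential on the diagonal.* Fix $u\in K$ and put
$$\widehat F(u)=\{w:(u,w,\langle w,u\rangle)\in\overline\Gamma\}.$$
This set contains $F(u)$, so it is nonempty. By (10), $\Phi(u,u)\le0$. By (11), $\Phi(u,v)\ge\langle w,v-u\rangle$ for all $w\in\widehat F(u)$ and all $v$. Hence $\Phi(u,u)=0$ and $\widehat F(u)\subset D\Phi(u)$.

Conversely, let $w'\in D\Phi(u)$ and $h\in X$. Put $v_n=u+h/n$, and choose $j_n$ with
$$a_{j_n}(u,v_n)\ge\Phi(u,v_n)-n^{-2}.$$
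Then $a_{j_n}(u,v_n)\to0$. Since $a_j(u,u)<0$ for each fixed $j$, we must have $j_n\to\infty$. Apply (12) with $u_n=u$ and $\alpha=0$. It gives $b\le\langle w,u\rangle$, so $w\in\widehat F(u)$ by (9). Moreover,
$$\langle w',h\rangle\le n\Phi(u,v_n)\le n\,a_{j_n}(u,u)+\langle w_{j_n},h\rangle+\frac1n\le\langle w_{j_n},h\rangle+\frac1n.$$
Thus $\langle w',h\rangle\le\langle w,h\rangle$. As $h$ was arbitrary, separation yields

$$D\Phi(u)=\overline{\operatorname{conv}}\,\widehat F(u)\supset F(u).\tag{13}$$

Finally, $(C_2')$ gives $\widehat F(u)=F(u)$, and this set is closed and convex by $(C_1)$. Hence $D\Phi(u)=F(u)$. □

The conditions of Definition 2.1 involve only bounded sets. So a map belongs to $\mathcal P(X)$ exactly when it has a Mosco potential on each closed ball.

Maps with property (8) are often called quasi-monotone (cf. Ref. [13]). The proof identifies their place in the theory, in analogy with the Debrunner–Flor extension theorem for monotone sets [9].

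**Corollary 3.1** *Let $K\subset X$ be any nonempty bounded set, and let $F:K\rightrightarrows X^*$ have nonempty values. The graph of $F$ is contained in the graph of a member of $\mathcal P(X)$ if and only if $F$ satisfies $(C_4)$ and (8).*

*Proof* Both conditions hold for members of $\mathcal P(X)$ and pass to subsets of the graph. The converse follows from (13) and (7). □

The next theorem gives an exact extension, and the domain may be unbounded.

**Theorem 3.2** *Let $\Omega$ be a nonempty weakly sequentially closed subset of the separable reflexive space $X$, and let $F\in\mathcal P(\Omega)$. Then there is $\widetilde F\in\mathcal P(X)$ which equals $F$ on $\Omega$ and is single-valued and norm continuous on $X\setminus\Omega$. If $F$ is bounded, then $\widetilde F$ can be chosen bounded.*

*Proof* The sets $K_R=\{u\in\Omega:\|u\|\le R\}$ are weakly compact, and they are nonempty for all integers $R\ge R_0$, say. Let $\Phi_R$ be the potential given by Theorem 3.1 for $F$ on $K_R$. Choose a locally finite continuous partition of unity $(\chi_R)_{R\ge R_0}$ on $[0,\infty)$ with $\chi_R(r)=0$ for $r\ge R$. For $u\in X$ and $r,\lambda\ge0$ put
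$$g_{u,r,\lambda}=\sum_R\chi_R(r)\,\Phi_R(u,\cdot)^\lambda+\frac\lambda2\|\cdot\|^2.$$
With $\rho(u)=\operatorname{dist}(u,\Omega)$, define
$$\widetilde F(u)=\partial g_{u,\|u\|,\rho(u)}(u).$$
This map satisfies $(C_1)$. If $x\in\Omega$ and $r\ge\|x\|$, then $x\in K_R$ whenever $\chi_R(r)>0$. The sum rule and the convexity of $F(x)$ therefore give

$$\partial g_{x,r,0}(x)=\sum_R\chi_R(r)F(x)=F(x).\tag{14}$$

In particular $\widetilde F=F$ on $\Omega$. Outside $\Omega$ we have $\rho>0$, so $\widetilde F$ is single-valued there, and it is continuous there by Lemma 2.3. If $F$ is bounded, then each $\Phi_R(u,\cdot)$ is Lipschitz with a constant independent of $u$, and (6) shows that $\widetilde F$ is bounded.

Now let $u_n\rightharpoonup x$ and $w_n\in\widetilde F(u_n)$. In checking $(C_4)$ and $(C_2')$ we may pass to subsequences, so assume that $\|u_n\|\to r$ and $\rho(u_n)\to\lambda$. By Lemma 2.3,
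$$g_n:=g_{u_n,\|u_n\|,\rho(u_n)}\xrightarrow{M}g:=g_{x,r,\lambda}.$$
Lemma 2.2(a) gives $(C_4)$, as in the proof of (7).

Suppose further that $\limsup_n\langle w_n,u_n-x\rangle\le0$. By Lemma 2.2(b), it is enough to show that $\partial g(x)=\widetilde F(x)$. If $\lambda=0$, then $x$ is the weak limit of a sequence in $\Omega$. Hence $x\in\Omega$, and (14) applies because $\|x\|\le r$. If $\lambda>0$, the inequality
$$g_n(u_n)\le g_n(x)+\langle w_n,u_n-x\rangle$$
gives $\limsup_ng_n(u_n)\le g(x)$. Then $u_n\to x$ by (5). Consequently $r=\|x\|$ and $\lambda=\rho(x)$, so again $\partial g(x)=\widetilde F(x)$. □

For a non-monotone $F$ the usual resolvent can be multi-valued for every value of the parameter, so it does not give a continuous approximation of $F$. We regularize the potential instead.

**Theorem 3.3** *Let $K$ be a nonempty weakly compact subset of the separable reflexive space $X$, and let $F\in\mathcal P(K)$. Denote by $F^\circ(u)$ the element of least norm in $F(u)$. There are single-valued maps $F^\lambda:X\to X^*$, $\lambda>0$, with the following properties.*

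(a) *Each $F^\lambda$ is norm continuous, bounded, and belongs to $\mathcal P(X)$.*

(b) *For $u\in K$ we have $\|F^\lambda(u)\|\le\|F^\circ(u)\|$, and $F^\lambda(u)\to F^\circ(u)$ as $\lambda\downarrow0$.*

(c) *For $u\in K$ and every $\lambda>0$, $F^\lambda(u)=0$ if and only if $0\in F(u)$.*

(d) *Let $\lambda_n\to0$, $u_n\in X$, $u_n\rightharpoonup x\in K$ and $w_n=F^{\lambda_n}(u_n)$. If $\limsup_n\langle w_n,u_n-x\rangle\le0$, then $(w_n)$ is bounded, $\langle w_n,u_n-x\rangle\to0$, and all weak cluster points of $(w_n)$ lie in $F(x)$.*

*Proof* Take $\Phi$ from Theorem 3.1 and put $\Phi^\lambda(u,\cdot)=\Phi(u,\cdot)^\lambda$. By Lemma 2.3, $\Phi^\lambda$ is a Mosco potential. Set $F^\lambda=D\Phi^\lambda$. Then (a) follows from (7) and Lemma 2.3. Part (b) is the property recalled after (6), applied to $g=\Phi(u,\cdot)$ at $v=u$.

If $0\in F(u)$, then $F^\lambda(u)=0$ by (b). If $F^\lambda(u)=0$, then $p=u$ in (6), so $0\in D\Phi(u)=F(u)$. This proves (c). In the situation of (d), Lemma 2.3 gives $\Phi^{\lambda_n}(u_n,\cdot)\xrightarrow{M}\Phi(x,\cdot)$, and Lemma 2.2(b) applies. □

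The potential is not unique and is built from the whole graph of $F$. The maps $F^\lambda$ depend on this choice, and we make no claim about the cost of computing them.

We now return to (1) and (2). Let $B$ be a closed ball centered at the origin. The exact and the perturbed data are related as follows.

$(A_1)$. The nonempty closed convex sets $\Omega_n$ converge to $\Omega$ in Mosco's sense: every point of $\Omega$ is a strong limit of points $z_n\in\Omega_n$, and every weak cluster point of a sequence $z_n\in\Omega_n$ lies in $\Omega$. Moreover, $\Omega$ meets the interior of $B$.

$(A_2)$. $F$ and all $F_n$ belong to $\mathcal P(K)$ for a weakly compact set $K\supset\Omega\cap B$. The Hausdorff distance between $F_n(u)$ and $F(u)$ tends to $0$ uniformly on $K$.

$(A_3)$. The continuous convex functions $\varphi_n:X\to\mathbb R$ converge to $\varphi$ uniformly on bounded sets. In particular $\varphi_n\xrightarrow{M}\varphi$.

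The perturbation of the operator can also be expressed as a Mosco convergence.

**Lemma 3.1** *Under $(A_2)$ there are Mosco potentials $\Phi_n$ and $\Phi$ with $D\Phi_n=F_n$ and $D\Phi=F$ on $K$, such that $\Phi_n(u_n,\cdot)\xrightarrow{M}\Phi(u,\cdot)$ whenever $u_n\rightharpoonup u$.*

*Proof* Let $T=\{0\}\cup\{1/n:n\in\mathbb N\}$. On the weakly compact set $K\times T\subset X\times\mathbb R$ define
$$G(u,1/n)=F_n(u)\times\{0\},\qquad G(u,0)=F(u)\times\{0\}.$$
Clearly $G$ satisfies $(C_1)$. Consider a sequence $(u_k,t_k)\rightharpoonup(x,t)$ in $K\times T$ and elements $(w_k,0)\in G(u_k,t_k)$. If $t>0$, then $t_k=t$ for large $k$. If $t=0$, then there are $w_k'\in F(u_k)$ with $\|w_k-w_k'\|\to0$. So $(C_2')$ and $(C_4)$ for $G$ follow from the same properties of $F_n$ and $F$.

Let $\Psi$ be the potential of $G$ constructed in Theorem 3.1. All slopes in that construction have the form $(w_j,0)$, so $\Psi((u,t),(v,s))$ does not depend on $s$. The functions
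$$\Phi_n(u,v)=\Psi((u,1/n),(v,0)),\qquad\Phi(u,v)=\Psi((u,0),(v,0))$$
have the required properties. □

Fix these potentials. For $\epsilon_n>0$, $\beta_n>0$, $\lambda_n\ge0$ and $u\in B$, define

$$C_n(u)=\operatorname*{argmin}_{v\in B}\Big[\Phi_n^{\lambda_n}(u,v)+\varphi_n(v)+\frac{\epsilon_n}2\|v\|^2+\frac1{2\beta_n}\operatorname{dist}(v,\Omega_n)^2\Big].\tag{15}$$

**Theorem 3.4** *Let $X$ be separable and reflexive, and assume $(A_1)$, $(A_2)$ and $(A_3)$.*

(a) *The map $C_n:B\to B$ is single-valued and completely continuous, that is, $u_k\rightharpoonup u$ implies $C_n(u_k)\to C_n(u)$. Its fixed point set is nonempty and norm compact.*

(b) *If $\lambda_n=0$, then a point of $K\cap\operatorname{int}B$ is a fixed point of $C_n$ if and only if it solves (2). If $\lambda_n>0$, the same holds for all points of $\operatorname{int}B$, with $F_n$ replaced in (2) by the single-valued continuous map $D\Phi_n^{\lambda_n}$.*

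(c) *Let $\epsilon_n,\beta_n,\lambda_n\to0$ at arbitrary rates, and let $x_n=C_n(x_n)$. Then every weak cluster point $x$ of $(x_n)$ solves (1) with $\Omega\cap B$ in place of $\Omega$. It solves (1) itself if $x\in\operatorname{int}B$ or $\Omega\subset B$.*

*Proof* (a) Fix $n$, and let $h_u$ be the function minimized in (15). It is continuous and strictly convex, so it has exactly one minimizer on $B$. Let $u_k\rightharpoonup u$. Then $h_{u_k}\xrightarrow{M}h_u$ by Lemma 2.3. Suppose that $v_k=C_n(u_k)$ converges weakly to $v$ along a subsequence. Along it,
$$h_u(v)\le\liminf_{k}h_{u_k}(v_k)\le\limsup_{k}h_{u_k}(v_k)\le\lim_{k}h_{u_k}(C_n(u))=h_u(C_n(u)).$$
Hence $v=C_n(u)$, and $v_k\to v$ by (5). Every subsequence of $(v_k)$ has a weakly convergent subsequence, so $C_n$ is completely continuous. In particular $C_n(B)$ is norm compact. Schauder's theorem gives a fixed point, and the fixed point set is a closed subset of $C_n(B)$.

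(b) A point $x\in\operatorname{int}B$ minimizes $h_x$ on $B$ if and only if
$$0\in\partial h_x(x)=D\Phi_n^{\lambda_n}(x)+\partial\varphi_n(x)+\epsilon_nJx+\beta_n^{-1}\Lambda_n(x).$$
Since $D\Phi_n^0=F_n$ on $K$, both assertions follow.

(c) Pass to a subsequence with $x_n\rightharpoonup x$. By Lemmas 3.1 and 2.3,
$$g_n:=\Phi_n^{\lambda_n}(x_n,\cdot)+\varphi_n+\frac{\epsilon_n}2\|\cdot\|^2\ \xrightarrow{M}\ g:=\Phi(x,\cdot)+\varphi.$$
Let $z\in\Omega\cap\operatorname{int}B$, and choose $z_n\in\Omega_n$ with $z_n\to z$. For large $n$ we have $z_n\in B$, and therefore
$$g_n(x_n)+\frac1{2\beta_n}\operatorname{dist}(x_n,\Omega_n)^2\le g_n(z_n).$$
Here $g_n(z_n)\to g(z)$ and $\liminf_ng_n(x_n)\ge g(x)$. It follows that $g(x)\le g(z)$ and that $\operatorname{dist}(x_n,\Omega_n)\to0$. By $(A_1)$, $x\in\Omega\cap B$.

The set $\Omega\cap\operatorname{int}B$ is dense in $\Omega\cap B$, so $x$ minimizes $g$ on $\Omega\cap B$. By the sum rule there is $w\in\partial\Phi(x,\cdot)(x)=F(x)$ such that $x$ minimizes $\langle w,\cdot\rangle+\varphi$ on $\Omega\cap B$. This is (1) on $\Omega\cap B$. If $x\in\operatorname{int}B$, convexity shows that $x$ minimizes the same function on all of $\Omega$. □

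When the operators are given on all of $X$, any bounded sequence of solutions of (2) is covered by taking $\lambda_n=0$ and $K=B$ large. For separable spaces this recovers the passage to the limit in Theorem 3.1 of Ref. [11], without the boundedness of $F$. The choice $K=\Omega\cap B$ uses the operators only on the constraint set.

We close with four examples on the scope of Theorem 3.1. In them, $(e_n)$ denotes the standard basis of $\ell^2$.

*Example 3.1 (The theorem fails in every nonseparable reflexive space.)* Let $Z$ be such a space and let $K$ be its closed unit ball. Choose $e\in Z$ and $e^*\in Z^*$ with $\langle e^*,e\rangle=1$. Put $F(0)=\{se^*:0\le s\le1\}$ and $F(u)=\{0\}$ for $u\ne0$. This bounded map satisfies $(C_1)$ and $(C_2')$, so $F\in\mathcal P(K)$.

Suppose that $F=D\Phi$ on $K$ for a Mosco potential $\Phi$. The functions
$$q_k(u)=\Phi(u,u+e/k)-\Phi(u,0),\quad k\in\mathbb N,$$
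are weakly sequentially lower semicontinuous. By the Eberlein–Šmulian theorem they are weakly lower semicontinuous on $K$. Since $e^*\in D\Phi(0)$, we have $q_k(0)\ge1/k$. So each set $\{u\in K:q_k(u)>1/(2k)\}$ is a weak neighborhood of $0$ in $K$.

Countably many functionals on $Z$ always vanish at a common nonzero vector, because $Z^*$ is nonseparable and $Z$ is reflexive. Hence some $u\ne0$ lies in all these neighborhoods. As $0\in D\Phi(u)$, we have $\Phi(u,u)\le\Phi(u,0)$. Thus $\Phi(u,u+e/k)-\Phi(u,u)>1/(2k)$ for all $k$. The directional derivative of $\Phi(u,\cdot)$ at $u$ in the direction $e$ is then at least $1/2$, which contradicts $D\Phi(u)=\{0\}$.

*Example 3.2 (A single potential need not exist on the whole space.)* On $\ell^2$ let
$$F(u)=\min\{\|u\|,1\}\,e_1+\frac u{1+\|u\|^3}.$$
This map is continuous and bounded, and (4) forces $u_n\to x$. So $F\in\mathcal P(\ell^2)$. Suppose that $F=D\Phi$ on all of $\ell^2$. For $R\ge1$, Lemma 2.2(a) applied along $Re_n\rightharpoonup0$ gives
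$$\Phi(0,v)-\Phi(0,0)\ge\langle e_1,v\rangle-\frac{R^2}{1+R^3},\quad\forall v\in\ell^2.$$
Letting $R\to\infty$ yields $e_1\in D\Phi(0)$, whereas $F(0)=0$.

*Example 3.3 (Condition $(C_4)$ cannot be omitted.)* By Tietze's theorem there is a continuous function $\theta:\ell^2\to[1,\infty)$ with $\theta(e_1+e_n)=n$ for $n\ge2$. The continuous map $F(u)=\theta(u)u$ satisfies $(C_1)$ and $(C_2)$, since (4) again forces $u_n\to x$. For $u_n=e_1+e_n$, however, $\langle F(u_n),u_n-3e_1\rangle=-n$. By (7), $F$ has no Mosco potential on the ball of radius $2$.

*Example 3.4 (The subdifferentials cannot be required to converge pointwise.)* On $[-1,1]$ let $F(u)=-\operatorname{sign}u$ for $u\ne0$, and let $F(0)=[-1,1]$. This map has the Mosco potential $\Phi(u,v)=|v-2u|$. Suppose that $F(u)=A(u,u)$, where each $A(u,\cdot)$ is monotone and, as in Ref. [14], every element of $A(0,0)$ is a limit of elements of $A(u_n,0)$ whenever $u_n\to0$. Then there are $w_n\in A(1/n,0)$ with $w_n\to1$. But $-1\in A(1/n,1/n)$, so monotonicity gives $w_n\le-1$, a contradiction.

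## References

1. Alber, Y.I., Butnariu, D., Ryazantseva, I.: Regularization of monotone variational inequalities with Mosco approximations of the constraint sets. Set-Valued Anal. **13**, 265–290 (2005)
2. Attouch, H.: Variational Convergence for Functions and Operators. Pitman, Boston (1984)
3. Barbu, V.: Nonlinear Differential Equations of Monotone Types in Banach Spaces. Springer, New York (2010)
4. Bianchi, M., Kassay, G., Pini, R.: Regularization of Brézis pseudomonotone variational inequalities. Set-Valued Var. Anal. **29**, 175–190 (2021)
5. Brezis, H.: Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier **18**, 115–175 (1968)
6. Browder, F.E.: Nonlinear elliptic boundary value problems. II. Trans. Amer. Math. Soc. **117**, 530–550 (1965)
7. Browder, F.E.: Remarks on the direct method of the calculus of variations. Arch. Rational Mech. Anal. **20**, 251–258 (1965)
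8. Browder, F.E., Hess, P.: Nonlinear mappings of monotone type in Banach spaces. J. Funct. Anal. **11**, 251–294 (1972)
9. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445–447 (1964)
10. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
11. Djafari Rouhani, B., Khan, A.A., Raciti, F.: Penalization and regularization for multivalued pseudo-monotone variational inequalities with Mosco approximation on constraint sets. J. Glob. Optim. **40**, 147–153 (2008)
12. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
13. Hess, P.: On nonlinear mappings of monotone type homotopic to odd operators. J. Funct. Anal. **11**, 138–167 (1972)
14. Kano, R., Kenmochi, N., Murase, Y.: Existence theorems for elliptic quasi-variational inequalities in Banach spaces. In: Recent Advances in Nonlinear Analysis, pp. 149–169. World Scientific, Hackensack (2008)
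15. Kanzow, C., Steck, D.: Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. SIAM J. Optim. **29**, 3174–3200 (2019)
16. Kasyanov, P.O.: Compact moduli of continuity and semibounded variation of nonlinear operators. arXiv:2612.25675 (2026)
17. Kenmochi, N.: Nonlinear operators of monotone type in reflexive Banach spaces and nonlinear perturbations. Hiroshima Math. J. **4**, 229–263 (1974)
18. Krauss, E.: A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. Nonlinear Anal. **9**, 1381–1399 (1985)
19. Leray, J., Lions, J.-L.: Quelques résultats de Višik sur les problèmes elliptiques non linéaires par les méthodes de Minty–Browder. Bull. Soc. Math. France **93**, 97–107 (1965)
20. Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)
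21. Rockafellar, R.T.: Characterization of the subdifferentials of convex functions. Pacific J. Math. **17**, 497–510 (1966)
22. Visintin, A.: Structural compactness and stability of pseudo-monotone flows. arXiv:1706.02176 (2017)
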